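# Minimax Sampling Error of Derivative-Informed Subspaces for Reduced Basis Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sampling error of a reduced basis neural operator whose rank-$r$ derivative-informed subspace (DIS) is estimated from $n$ Jacobian samples under a Gaussian prior. Cao, O'Leary-Roseberry, and Ghattas bound the squared reduction error by an eigenvalue tail plus $2r\|H-\widehat H\|_{\rm op}$, where $H$ is the expected Gauss–Newton Hessian and $\widehat H$ is its estimate. Under their hypothesis $G\in H^1_\mu$, this term has no uniform convergence rate, and later rates assume fourth moments. For the same hypothesis and estimator, we replace it, in expectation, by $(2+o(1))\operatorname{Tr}H/\log(en/r)$, and we show that the constant $2$ is optimal. If the Jacobian lies in $L^p_\mu$ with $2\le p\le\infty$, the expected squared error is at most $1+\varepsilon$ times the tail plus a term of order
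$$
(r/n)^{1-2/p}\,\log(en/r)^{-p/(2p-2)} .
$$
We also bound the Jacobian error for every $G\in H^2_\mu$. No spectral gap is assumed, and for $r\ge2$ these rates are minimax optimal among all rules that select a subspace from the samples. Earlier analyses estimate the Poincaré upper bound on the error. We prove that no such analysis can reach our $L^2_\mu$ rates.

**Keywords:** neural operator, dimension reduction, active subspace, logarithmic Sobolev inequality, minimax rate

## 1 Introduction

### 1.1 Truncation–sampling trade-off in reduced basis neural operators

Solving a Bayesian inverse problem governed by a partial differential equation takes many evaluations of a parameter-to-observable map $G$, and often of its Jacobian $J$. A reduced basis neural operator replaces $G$ by a neural network acting on $r$ linear features of the parameter. The DIS takes these features from the leading eigenvectors of $H=\int J^*J\,d\mu$, where $\mu$ is the Gaussian prior. In practice, $H$ is replaced by an average $\widehat H$ over $n$ prior samples, each of which requires model and sensitivity solves.

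The main approximation result of Cao et al. (2025, Section 4.4) states that, for $G\in H^1_\mu$, the resulting surrogate $\widetilde G$ satisfies
$$
\|G-\widetilde G\|_{L^2_\mu}\le \text{(neural network error)}+\Big(\underbrace{\tau_r}_{\text{Truncation}}+\underbrace{2r\|H-\widehat H\|_{\rm op}}_{\text{Sampling}}\Big)^{1/2}. \tag{1}
$$
Here $\tau_r$ is the sum of the eigenvalues of $H$ beyond the $r$-th. The hypothesis makes $J^*J$ integrable and nothing more, so (1) does not say how many samples suffice.

### 1.2 Sampling error beyond the Poincaré bound

The proof of (1) first bounds the squared reduction error by the mean squared Jacobian in the discarded directions. We call this quantity the *Poincaré bound*. It can remain large because the Jacobian may concentrate on a set that the samples miss. Under a Gaussian measure, however, a Jacobian concentrated on a small set has a limited effect on the values of the map.

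In this work, we quantify this effect. With $\ell=\log(en/r)$, our results are as follows.

1. For every $G\in H^1_\mu$, the sampling term in (1) can be replaced in expectation by $(2+o(1))\operatorname{Tr}H/\ell$, uniformly as $n/r\to\infty$.
2. If $J\in L^p_\mu$, it can be replaced by $C_\varepsilon\|J\|_{L^p_\mu}^2(r/n)^{1-2/p}\ell^{-p/(2p-2)}$, at the cost of a factor $1+\varepsilon$ on $\tau_r$.
3. On the unit ball of $H^2_\mu$, the expected squared Jacobian error is $O(\sqrt{\tau_r}+1/\ell)$.
4. For $r\ge2$, no other choice of subspace based on the same data improves these rates or the constant $2$.

### 1.3 Literature review

#### 1.3.1 Derivative-informed dimension reduction

*Truncation error.* The Poincaré bound is due to Constantine et al. (2014) and, for vector-valued maps, Zahm et al. (2020). Cao et al. (2025) extend it to function spaces, for the derivative-informed neural operators of O'Leary-Roseberry et al. (2024).

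*Sampling error.* Constantine and Gleich (2014) and Holodnak et al. (2018) bound subspace angles using bounded gradients and a spectral gap. The gap-free term in (1) follows Lam et al. (2020). Cui and Tong (2022, Lemma 4.1) give the alternative $2\sqrt r\|H-\widehat H\|_{\rm HS}$, whose mean is at most $2\|J\|_{L^4_\mu}^2\sqrt{r/n}$. The closest work is Luo et al. (2025), who obtain Hilbert space sampling bounds under fourth moments, following Reiß and Wahl (2020). All of these gap-free results estimate the Poincaré bound.

*Jacobian error.* Cao et al. (2025) point out the lack of an $H^1_\mu$ error theory with input reduction. Luo et al. (2025) supply one. For the input DIS, it uses an inverse inequality that bounds directional second derivatives by first derivatives.

*Lower bounds.* Oh (2026) proves minimax prediction bounds for maps of finite rank, partly by placing perturbations in a Gaussian tail. There the nonzero eigenvalues of $H$ are bounded below, so full Jacobian samples quickly identify the subspace. We also use the tail, in our case to hide the subspace.

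#### 1.3.2 Sample covariance matrices and Gaussian inequalities

*Lower estimates of sample covariances.* Such estimates usually require moment or small-ball conditions (Srivastava and Vershynin, 2013; Mourtada, 2022). We discard a small part of the population instead. Our proof combines three known ideas: a matrix barrier in the spirit of Batson et al. (2012), the weights of robust scatter estimation (Maronna, 1976), and a leave-one-out leverage argument (Cohen et al., 2015). Regularization at scale $\tau_r/r$ follows Cohen et al. (2017).

*Gaussian inequalities.* We use the logarithmic Sobolev inequality of Gross (1975) and the semigroup proof (Ledoux, 1994) of the $L^1$ Poincaré inequality of Maurey and Pisier (Pisier, 1986).

### 1.4 Contributions

*Error control with an exceptional set.* We show that the empirical DIS is nearly optimal outside a random set of prior measure $O(r/n)$, assuming second moments only. We then prove a Poincaré inequality that discounts such a set.

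*Optimal approximation error bounds.* We deduce $L^2_\mu$ and $H^1_\mu$ bounds for the unmodified empirical DIS. Their constants do not depend on the prior or on the input and output dimensions.

*Lower bounds.* We prove matching lower bounds for all selection rules, and larger lower bounds for the Poincaré bound.

### 1.5 Layout of the paper

Section 2 fixes the setting. Section 3 states the two exceptional-set estimates, and Section 4 gives the upper and lower bounds on the approximation error. The proofs are in Appendices A–D.

## 2 Preliminaries: Gaussian Sobolev spaces and reduced bases

### 2.1 Notations

- $\mathscr M$ and $\mathscr Y$ are real separable Hilbert spaces with $\dim\mathscr M=\infty$. The prior $\mu=\mathcal N(0,\mathcal C_{\rm pr})$ on $\mathscr M$ is nondegenerate, with Cameron–Martin space $\mathscr H$.
- For $v\in\mathscr H$, $\xi_v$ is the measurable linear extension of $\langle v,\cdot\rangle_{\mathscr H}$ to $\mathscr M$. Orthonormal vectors give independent standard normal variables.
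- $|\cdot|$ denotes a Hilbert norm, which for operators is the Hilbert–Schmidt norm. We write $\|f\|_p$ for the $L^p_\mu$ norm of $|f|$, and $\preceq$ for the semidefinite order.
- For a closed subspace $V\subset\mathscr H$, $P_V$ is the orthogonal projection onto $V$, and $Q_V=I-P_V$.
- $\mathbb E$ is the expectation over independent samples $m_1,\dots,m_n\sim\mu$. A *random set* is a subset of $\mathscr M$ whose indicator is jointly measurable in the point and the samples.
- $c$ and $C$ are positive absolute constants that may change from line to line, and $C_\varepsilon$ depends only on $\varepsilon$. Throughout, $1\le r\le n$ and $\ell=\log(en/r)\ge1$.

### 2.2 The $H^1_\mu$ Sobolev space and the optimal reduced mapping

The facts in this subsection are standard; see Bogachev (1998, Chapter 5) and Nualart (2006, Chapter 1).

A *cylindrical* map is a smooth function of finitely many $\xi_v$, bounded together with its derivatives, with values in a finite-dimensional subspace of $\mathscr Y$. The space $H^1_\mu$ is the completion of these maps under $(\|G\|_2^2+\|DG\|_2^2)^{1/2}$, where $DG(m):\mathscr H\to\mathscr Y$ is the derivative along $\mathscr H$. If $F\in H^1_\mu$ and $h\ge0$, then $(|F|-h)_+\in H^1_\mu$, and its derivative has norm at most $1_{\{|F|>h\}}|DF|$.

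Let $\mathcal L$ be the number operator, which multiplies the Hermite component of degree $k$ by $k$. Its domain is $H^2_\mu$, and
$$
\|DG\|_2=\|\mathcal L^{1/2}G\|_2,\qquad \|\mathcal LG\|_2^2=\|DG\|_2^2+\|D^2G\|_2^2,\qquad \|DG\|_2^2\le\|G\|_2\|\mathcal LG\|_2 . \tag{2}
$$

The optimal reduced mapping $\mathsf E_VG$ is the conditional expectation of $G$ given $(\xi_v)_{v\in V}$. The orthogonal projection $\mathsf E_V$ commutes with $\mathcal L$. Hence neither $\mathsf E_V$ nor $I-\mathsf E_V$ increases $\|G\|_2$, $\|DG\|_2$, or $\|\mathcal LG\|_2$. With $J=DG$, we have
$$
D(\mathsf E_VG)=(\mathsf E_VJ)P_V,\qquad \|G-\mathsf E_VG\|_2\le\|JQ_V\|_2 . \tag{3}
$$
The second relation is the subspace Poincaré inequality.

**Theorem 1 (Logarithmic Sobolev inequality; Gross, 1975).** *Every real-valued $f\in H^1_\mu$ satisfies $\int f^2\log(f^2/\|f\|_2^2)\,d\mu\le2\|Df\|_2^2$.*

By the variational formula for entropy, every bounded measurable $g$ then satisfies
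$$
\int gf^2\,d\mu\le2\|Df\|_2^2+\|f\|_2^2\log\int e^g\,d\mu . \tag{4}
$$
Taking $g=-K1_{\{f=0\}}$ and letting $K\to\infty$ gives
$$
\mu(f\ne0)\le t<1\quad\Longrightarrow\quad\|f\|_2^2\le\frac{2\|Df\|_2^2}{\log(1/t)} . \tag{5}
$$

### 2.3 The derivative-informed subspace

For $G\in H^1_\mu$, define
$$
H=\int J^*J\,d\mu,\qquad \widehat H=\frac1n\sum_{i=1}^nJ(m_i)^*J(m_i),\qquad \tau_r=\sum_{j>r}\lambda_j,
$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $H$. Thus $\tau_0=\operatorname{Tr}H=\|J\|_2^2$. The empirical DIS $\widehat V$ is the span of $r$ leading orthonormal eigenvectors $\hat v_1,\dots,\hat v_r$ of $\widehat H$, with ties broken measurably. We consider
$$
\begin{aligned}
\mathcal E_0(V)&=\|G-\mathsf E_VG\|_2, &&\text{(Reduction error)}\\
\mathcal E_1(V)&=\|D(G-\mathsf E_VG)\|_2, &&\text{(Jacobian reduction error)}\\
\mathcal T(V)&=\|JQ_V\|_2^2=\operatorname{Tr}(HQ_V). &&\text{(Poincaré bound)}
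\end{aligned}
$$

A reduced basis neural operator has the form $\widetilde G=f_{\rm NN}(\xi_{\hat v_1},\dots,\xi_{\hat v_r})$, where the output basis is absorbed into $f_{\rm NN}$. For $\widetilde G\in H^1_\mu$, orthogonality gives
$$
\begin{aligned}
\|G-\widetilde G\|_2^2&=\|\mathsf E_{\widehat V}G-\widetilde G\|_2^2+\mathcal E_0(\widehat V)^2,\\
\|D(G-\widetilde G)\|_2^2&=\|D(\mathsf E_{\widehat V}G-\widetilde G)\|_2^2+\mathcal E_1(\widehat V)^2 .
\end{aligned} \tag{6}
$$
The first identity needs only $\widetilde G\in L^2_\mu$, and $\|\mathsf E_{\widehat V}G-\widetilde G\|_2$ is the neural network error in (1). It therefore remains to bound $\mathcal E_0(\widehat V)$ and $\mathcal E_1(\widehat V)$.

We measure the concentration of the Jacobian on small sets by
$$
\omega_s(t)=\sup\Big\{\int w\,|J|^s\,d\mu\;:\;0\le w\le1,\ \int w\,d\mu\le t\Big\},\qquad s=1,2 .
$$
Rescaling $w$ and applying Hölder's inequality give, respectively,
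$$
\omega_s(t')\le(1+t'/t)\,\omega_s(t),\qquad \omega_s(t)\le\|J\|_p^s\,t^{1-s/p}\quad(2\le p\le\infty). \tag{7}
$$

## 3 Error control with an exceptional set

### 3.1 The empirical DIS outside a small set

A sample covariance need not dominate any fixed fraction of its mean. The following lemma shows that domination holds, up to a regularization, once a small part of the population is removed.

**Lemma 2 (Covariance domination).** *Let $W$ be an integrable map from $\mathscr M$ to the positive semidefinite matrices of a fixed size, and let $\Sigma=\int W\,d\mu$. For $\eta>0$ and $0<\theta<1/3$, there is a random set $B$ such that*
$$
(1-3\theta)\int_{B^c}W\,d\mu\preceq\frac1n\sum_{i=1}^nW(m_i)+\eta I,\qquad \mathbb E\,\mu(B)\le\frac{1+d_\eta}{\theta^2n},
$$
*where $d_\eta=\operatorname{Tr}\big(\Sigma(\Sigma+\eta I)^{-1}\big)$.*

This leads to a relative error bound for $\widehat V$. The exceptional set is used only in the analysis.

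**Proposition 3 (Near-optimality outside a small set).** *Let $G\in H^1_\mu$, $0<\varepsilon\le1$, and $\tau>\tau_r$. Set*
$$
\delta=\frac{c_0\,r}{\varepsilon^5n},\qquad c_0=5\cdot12^5 . \tag{8}
$$
*There is a random set $B$ with $\mathbb E\,\mu(B)^2\le\delta^2$ and $\mathbb E\,\|1_{B^c}JQ_{\widehat V}\|_2^2\le(1+\varepsilon)^2\tau$.*

See Appendix A for the proofs of Lemma 2 and Proposition 3.

### 3.2 A Poincaré inequality that discounts a small set

**Proposition 4 (Poincaré inequality with an exceptional set).** *Let $G\in H^1_\mu$, let $V\subset\mathscr H$ be finite-dimensional, and let $B\subset\mathscr M$ be measurable. For every $0<t<1$,*
$$
\mathcal E_0(V)^2\le\Big(\|1_{B^c}JQ_V\|_2+\frac{\pi}{\sqrt t}\|1_BJ\|_1\Big)^2+\frac{2\min\{\tau_0,4\omega_2(t)\}}{\log(1/t)} .
$$

Outside $B$, the Poincaré constant is still one. On $B$, the first term involves only the $L^1_\mu$ norm of the Jacobian. The proof is in Appendix B.

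## 4 Neural operator approximation error

### 4.1 Upper bounds

Combining Propositions 3 and 4 gives a bound for each individual map.

**Theorem 5 ($L^2_\mu$ approximation error, DIS).** *Let $G\in H^1_\mu$, $0<\varepsilon\le1$, and $0<t<1$, and define $\delta$ by (8). Then*
$$
\mathbb E\,\mathcal E_0(\widehat V)^2\le\Big((1+\varepsilon)\sqrt{\tau_r}+\frac{2\pi\,\omega_1(\delta)}{\sqrt t}\Big)^2+\frac{2\min\{\tau_0,4\omega_2(t)\}}{\log(1/t)} .
$$

Suitable choices of $\varepsilon$ and $t$ yield the main result. Write $\kappa=p/(2p-2)$, with $\kappa=1/2$ for $p=\infty$.

**Theorem 6 (Sampling rates, DIS).** *Let $1\le r\le n$ and $0<\varepsilon\le1$.*

*(i) For every $G\in H^1_\mu$,*
$$
\mathbb E\,\mathcal E_0(\widehat V)^2\le\underbrace{\tau_r}_{\text{Truncation}}+\underbrace{\Big(\frac2\ell+\frac{C\log(e\ell)}{\ell^2}\Big)\operatorname{Tr}H}_{\text{Sampling}} .
$$

*(ii) If also $J\in L^p_\mu$ for some $2\le p\le\infty$, then*
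$$
\mathbb E\,\mathcal E_0(\widehat V)^2\le(1+\varepsilon)\tau_r+C_\varepsilon\|J\|_p^2\Big(\frac rn\Big)^{1-2/p}\ell^{-\kappa}.
$$

*(iii) If $G\in H^2_\mu$ and $\Lambda=\|\mathcal LG\|_2$, then*
$$
\big(\mathbb E\,\mathcal E_0(\widehat V)^2\big)^{1/2}\le(1+\varepsilon)\sqrt{\tau_r}+\frac{C_\varepsilon\Lambda}{\ell},\qquad
\mathbb E\,\mathcal E_1(\widehat V)^2\le(1+\varepsilon)\Lambda\sqrt{\tau_r}+\frac{C_\varepsilon\Lambda^2}{\ell}.
$$

The proofs are in Appendix C. By (6), adding the squared neural network error gives the corresponding bounds for the surrogate. If $G$ is $L$-Lipschitz on $\mathscr M$, then $\|J\|_\infty^2\le L^2\operatorname{Tr}\mathcal C_{\rm pr}$, so (ii) applies with $p=\infty$.

### 4.2 Lower bounds

A *selection rule* is a measurable map from the data $(m_i,G(m_i),J(m_i))_{i\le n}$, and possibly an independent random seed, to an $r$-dimensional subspace $\check V\subset\mathscr H$. Expectations include the seed.

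**Theorem 7 (Minimax optimality).** *Let $\mathscr Y=\mathbb R$, $2\le r\le n$, $2\le p\le\infty$, and $0\le\tau\le1$. Every selection rule satisfies the following bounds, where the suprema are over $G$:*
$$
\begin{aligned}
&\text{(i)}&\sup_{\operatorname{Tr}H\le1,\ \tau_r=0}\mathbb E\,\mathcal E_0(\check V)^2&\ge 2/\ell-C\ell^{-3/2},\\
&\text{(ii)}&\sup_{\|J\|_p\le1,\ \tau_r\le\tau}\mathbb E\,\mathcal E_0(\check V)^2&\ge c\big(\tau+(r/n)^{1-2/p}\ell^{-\kappa}\big),\\
&\text{(iii)}&\sup_{\|\mathcal LG\|_2\le1,\ \tau_r\le\tau}\mathbb E\,\mathcal E_1(\check V)^2&\ge c\big(\sqrt\tau+1/\ell\big),\\
&\text{(iv)}&\sup_{\|J\|_p\le1,\ \tau_r=0}\mathbb E\,\mathcal T(\check V)&\ge c\,(r/n)^{1-2/p}.
\end{aligned}
$$

The proof is in Appendix D.

### 4.3 A brief summary

The table compares the orders of the gap-free sampling terms when $\|J\|_p\le1$.

| $p$ | From the bound of Cui and Tong | Lower limit for any estimate of $\mathcal T$ | Minimax rate, attained by the DIS |
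|---|---|---|---|
| $2$ | no rate | $1$ | $(2+o(1))/\ell$ |
| $4$ | $\sqrt{r/n}$ | $\sqrt{r/n}$ | $\sqrt{r/n}\;\ell^{-2/3}$ |
| $\infty$ | $\sqrt{r/n}$ | $r/n$ | $(r/n)\,\ell^{-1/2}$ |

We note the following points.

1. The proof of (1) shows that $\mathcal T(\widehat V)\le\tau_r+2r\|H-\widehat H\|_{\rm op}$. By Theorem 7(iv), the worst-case mean of this sampling term over $\operatorname{Tr}H\le1$ is at least $c$ for every $n\ge r\ge2$. The term in Theorem 6(i) tends to zero uniformly.
2. Theorem 7(iv) also shows that no sharper analysis of principal component reconstruction error, inserted into the Poincaré bound, can give Theorem 6(i) or (ii).
3. Theorem 6(iii) needs no inverse inequality. In this generality, Theorem 7(iii) shows that the dependence on $\sqrt{\tau_r}$ cannot be improved.
4. Our bounds hold in expectation, whereas (1) holds for each sample. Optimality refers to the worst case under independent prior sampling, and a fixed map with a spectral gap can converge faster. The constants $c_0$ and $C_\varepsilon$ have not been optimized.

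## 5 Conclusion

The hypothesis $G\in H^1_\mu$ suffices for a uniform sampling rate of the derivative-informed subspace, and the leading constant of this rate is the Gaussian logarithmic Sobolev constant. Higher moments of the Jacobian give polynomial rates with an additional logarithmic gain. A second derivative gives a rate for the Jacobian error. In each case, the ordinary Monte Carlo DIS is minimax rate optimal, without trimming and without knowledge of the regularity of the map.

## Appendix A. Proofs of Lemma 2 and Proposition 3

### Proof of Lemma 2

*Part I: A barrier problem.* Set $N=(1-3\theta)n$ and $S_k=\sum_{i\le k}W(m_i)$. Define the concave function $\varphi$ on $[0,\infty)$ by $\varphi(0)=0$ and $\varphi'(s)=\min\{1,\theta/s\}$. For $0\le k\le n$, maximize
$$
\log\det A-\operatorname{Tr}\big(A(S_k+n\eta I)\big)+N\int\varphi(\operatorname{Tr}(AW))\,d\mu
$$
over positive definite $A$.

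The objective is strictly concave. By Jensen's inequality, its last term grows at most logarithmically in $\operatorname{Tr}A$. The objective therefore tends to $-\infty$ at the boundary and at infinity. It has a unique maximizer $A_k$, which depends continuously on $S_k$.

With $f_k(m)=\operatorname{Tr}(A_kW(m))$, the optimality condition is
$$
A_k^{-1}=S_k+n\eta I-N\int\varphi'(f_k)\,W\,d\mu . \tag{9}
$$
Since $A_k^{-1}\succ0$ and $\varphi'=1$ on $[0,\theta]$, each of the sets $\{f_k>\theta\}$ satisfies the required matrix inequality. Its expected measure is at most $s_k/\theta$, where
$$
s_k=\mathbb E\int\min\{f_k,\theta\}\,d\mu\in[0,\theta].
$$
It suffices to find $k$ with $s_k\le(1+d_\eta)/(\theta n)$.

Equation (9) implies $A_k\succeq(S_n+n\eta I)^{-1}$. Multiplying (9) by $A_k$ and taking traces gives
$$
\sum_{i\le k}f_k(m_i)-N\int\min\{f_k,\theta\}\,d\mu=\operatorname{Tr}(I-n\eta A_k)\le\operatorname{Tr}\big(I-n\eta(S_n+n\eta I)^{-1}\big).
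$$
The right side is concave in $S_n$, and $\mathbb ES_n=n\Sigma$. Hence
$$
\mathbb E\sum_{i\le k}f_k(m_i)\le Ns_k+d_\eta . \tag{10}
$$

*Part II: Adding one sample.* For $k<n$, let $a=f_k(m_{k+1})$ and $b=f_{k+1}(m_{k+1})$. We claim that
$$
b\ge a/(1+a). \tag{11}
$$
We may assume $a>b$. Then $W(m_{k+1})\ne0$, so $b>0$. Let $\nu_j>0$ be the eigenvalues of $A_{k+1}^{-1/2}A_kA_{k+1}^{-1/2}$. Subtracting two instances of (9) gives
$$
\begin{aligned}
\sum_j(\nu_j+\nu_j^{-1}-2)&=\operatorname{Tr}\big((A_{k+1}^{-1}-A_k^{-1})(A_k-A_{k+1})\big)\\
&=a-b-N\int\big(\varphi'(f_{k+1})-\varphi'(f_k)\big)(f_k-f_{k+1})\,d\mu\;\le\;a-b,
\end{aligned}
$$
because $\varphi'$ is nonincreasing. Every summand on the left is nonnegative. Moreover, $A_k\preceq\nu_{\max}A_{k+1}$ implies $\nu_{\max}\ge a/b>1$. Thus $(a-b)^2/(ab)\le a-b$, which is (11).

*Part III: Averaging.* The matrix $A_{k+1}$ is a symmetric function of the first $k+1$ samples, and $A_k$ is independent of $m_{k+1}$. Using (10), (11), and $a/(1+a)\ge\min\{a,\theta\}/(1+\theta)$, we obtain
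$$
\frac{k+1}{1+\theta}\,s_k\le(k+1)\,\mathbb E f_{k+1}(m_{k+1})\le Ns_{k+1}+d_\eta .
$$
Let $n_0=\lfloor(1-\theta)n\rfloor$. For $n_0\le k<n$, the coefficient on the left is at least $(1-2\theta)n=N+\theta n$. Hence
$$
\theta ns_k\le N(s_{k+1}-s_k)+d_\eta .
$$
Sum over these $k$ and use $Ns_n\le\theta n\le n-n_0$. The average of the $s_k$ is then at most $(1+d_\eta)/(\theta n)$, so some $k$ has the required property. $\blacksquare$

### Proof of Proposition 3

Let $K=\lceil11/\varepsilon\rceil\le12/\varepsilon$ and $\theta=1/K$, so that $\delta\ge5K^5r/n$. If $n<K^2$, then $\delta\ge1$ and we take $B=\mathscr M$. Assume $n\ge K^2$.

*Part I: Truncation.* Let $V$ be spanned by the first $r$ eigenvectors of $H$, and write $Q=Q_V$ and $\widehat Q=Q_{\widehat V}$. Let $\Pi$ project onto the first $d\ge r$ eigenvectors, where $d$ is large enough that $\|J(I-\Pi)\|_2^2\le\theta^2\tau$. Define
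$$
B_0=\{|JQ|^2>\theta^2n\tau/r\},\qquad W=1_{B_0^c}\,\Pi J^*J\Pi .
$$
Markov's inequality gives $\mu(B_0)\le K^2r/n$.

Let $\Sigma$ and $\widehat\Sigma$ be the mean and the sample mean of $W$. Since $\Pi$ commutes with $Q$, we have $|QWQ|\le\operatorname{Tr}(WQ)\le1_{B_0^c}|JQ|^2$. Consequently,
$$
\operatorname{Tr}(\Sigma Q)\le\tau,\qquad \mathbb E\,|Q(\Sigma-\widehat\Sigma)Q|^2\le\frac1n\int_{B_0^c}|JQ|^4\,d\mu\le\frac{\theta^2\tau^2}{r}. \tag{12}
$$
Set $\eta=\theta\tau/r$. The eigenvalues of $\Sigma$ beyond the $r$-th sum to at most $\operatorname{Tr}(\Sigma Q)$, so $1+d_\eta\le1+r+\tau/\eta\le2Kr$.

*Part II: The exceptional set.* Take $K$ disjoint blocks of $n'=\lfloor n/K\rfloor$ samples, and note that $Kn'\ge(1-\theta)n$. Apply Lemma 2 to each block, on the range of $\Pi$. This gives sets $B_1,\dots,B_K$ whose measures $\mu_j=\mu(B_j)$ are independent and satisfy
$$
\sum_{j=1}^K\mathbb E\mu_j\le 2K^4r/n'\le4K^5r/n .
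$$
Let $B'$ be the set of points that lie in at least two of $B_1,\dots,B_K$. It is covered by any $K-1$ of these sets. With $\sigma=\sum_j\mu_j$, we therefore have
$$
\mu(B')^2\le\sigma\big(\sigma-\max_j\mu_j\big)\le\sum_{i\ne j}\mu_i\mu_j .
$$
Independence gives $\mathbb E\,\mu(B')^2\le(4K^5r/n)^2$. Thus $B=B_0\cup B'$ satisfies $\mathbb E\,\mu(B)^2\le\delta^2$.

Put $\Sigma'=\int_{B^c}W\,d\mu\preceq\Sigma$. Since $(K-1)1_{B^c}\le\sum_{j=1}^K1_{B_j^c}$, averaging the $K$ matrix inequalities gives
$$
(1-\theta)(1-3\theta)\Sigma'\preceq(1-\theta)^{-1}\widehat\Sigma+\eta I .
$$
It follows that
$$
(1-5\theta)\Sigma'\preceq\widehat\Sigma+\eta I . \tag{13}
$$

*Part III: The residual.* Let $Q'=Q_{V+\widehat V}$. Then $R_1=\widehat Q-Q'$ and $R_2=Q-Q'$ are orthogonal projections of rank at most $r$, and $R_2=QR_2Q$. Use (13) on $R_1$ and $\Sigma'\preceq\Sigma$ on $Q'$:
$$
\begin{aligned}
(1-5\theta)\operatorname{Tr}(\Sigma'\widehat Q)&\le\operatorname{Tr}(\widehat\Sigma R_1)+\eta r+\operatorname{Tr}(\Sigma Q')\\
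&=\operatorname{Tr}(\widehat\Sigma\widehat Q)+\theta\tau+\operatorname{Tr}\big((\Sigma-\widehat\Sigma)Q\big)-\operatorname{Tr}\big((\Sigma-\widehat\Sigma)R_2\big).
\end{aligned}
$$
The third term has mean zero. The fourth has absolute value at most $\sqrt r\,|Q(\Sigma-\widehat\Sigma)Q|$, whose mean is at most $\theta\tau$ by (12).

For the first term, recall that $\widehat V$ minimizes $\operatorname{Tr}(\widehat HQ_{V'})$ over $r$-dimensional subspaces $V'$. Together with the triangle inequality, this gives
$$
\operatorname{Tr}(\widehat\Sigma\widehat Q)^{1/2}\le\Big(\frac1n\sum_i|J(m_i)\Pi\widehat Q|^2\Big)^{1/2}\le\operatorname{Tr}(\widehat HQ)^{1/2}+\operatorname{Tr}\big(\widehat H(I-\Pi)\big)^{1/2}.
$$
By Minkowski's inequality, $\mathbb E\operatorname{Tr}(\widehat\Sigma\widehat Q)\le(1+\theta)^2\tau$. Altogether,
$$
(1-5\theta)\,\mathbb E\operatorname{Tr}(\Sigma'\widehat Q)\le(1+5\theta)\tau .
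$$
Finally, $\|1_{B^c}J\widehat Q\|_2\le\operatorname{Tr}(\Sigma'\widehat Q)^{1/2}+\theta\sqrt\tau$. Since $5\theta\le1/2$,
$$
\big(\mathbb E\|1_{B^c}J\widehat Q\|_2^2\big)^{1/2}\le\Big(\sqrt{\tfrac{1+5\theta}{1-5\theta}}+\theta\Big)\sqrt\tau\le(1+11\theta)\sqrt\tau\le(1+\varepsilon)\sqrt\tau .\qquad\blacksquare
$$

## Appendix B. Proof of Proposition 4

Write $F=G-\mathsf E_VG$, $a=\|1_{B^c}JQ_V\|_2$, and $b=\frac\pi2\|1_BJ\|_1$.

*Part I: A dual estimate.* We show that every bounded measurable $f:\mathscr M\to\mathscr Y$ satisfies
$$
\int\langle F,f\rangle\,d\mu\le a\|f\|_2+b\|f\|_\infty . \tag{14}
$$
Both sides are continuous in $G\in H^1_\mu$. Also, $f$ is an $L^2_\mu$ limit of cylindrical maps bounded by $\|f\|_\infty$: condition on finitely many coordinates, project the values, and mollify. We may therefore assume that $G$ and $f$ are cylindrical functions of finitely many independent standard normal coordinates $(x,y)$, where $x$ lists the coordinates in $V$. Then $|D_yG|=|JQ_V|$.

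Let $U_\rho f(x,y)=\int f(x,\rho y+\sqrt{1-\rho^2}\,z)\,d\gamma(z)$, where $\gamma$ is the standard Gaussian measure. If $\mathcal L_y$ is the number operator in $y$, then $\rho\,\partial_\rho U_\rho f=\mathcal L_yU_\rho f$ and $D_yU_\rho f=\rho\,U_\rho D_yf$. Integrating over $\rho$ and integrating by parts in $y$ gives
$$
\int\langle F,f\rangle\,d\mu=\int\langle G,f-\mathsf E_Vf\rangle\,d\mu=\int\langle D_yG,R\rangle\,d\mu,\qquad R=\int_0^1U_\rho D_yf\,d\rho .
$$

Let $f_k$ be the Hermite component of $f$ of degree $k$ in $y$. Then $R=\sum_{k\ge1}k^{-1}D_yf_k$, so
$$
\|R\|_2^2=\sum_{k\ge1}k^{-1}\|f_k\|_2^2\le\|f\|_2^2 .
$$
Integration by parts in $z$ also gives
$$
U_\rho D_yf(x,y)=(1-\rho^2)^{-1/2}\int f(x,\rho y+\sqrt{1-\rho^2}\,z)\otimes z\,d\gamma(z).
$$
By Bessel's inequality, the last integral has Hilbert–Schmidt norm at most $\|f\|_\infty$. Hence $\|R\|_\infty\le\frac\pi2\|f\|_\infty$. Using the $L^2_\mu$ bound for $R$ on $B^c$ and the uniform bound on $B$ proves (14).

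*Part II: Clipping.* If $a=b=0$, then (14) gives $F=0$. Otherwise, let $h>0$ solve $th^2=a^2+2bh$. Then
$$
\sqrt t\,h=b/\sqrt t+\sqrt{b^2/t+a^2}\le a+2b/\sqrt t . \tag{15}
$$
Set $u=|F|$ and $u_h=\min\{u,h\}$. Applying (14) to $f=F\min\{1,h/u\}$ gives $\int uu_h\,d\mu\le a\|u_h\|_2+bh$. Therefore
$$
\int\big(u^2-(u-h)_+^2\big)\,d\mu=\int(2uu_h-u_h^2)\,d\mu\le a^2+2bh=th^2 . \tag{16}
$$
The integrand is nonnegative, and it is at least $h^2$ on $A=\{u>h\}$. Hence $\mu(A)\le t$.

*Part III: The large values.* By (5),
$$
\|(u-h)_+\|_2^2\le\frac{2\|1_ADF\|_2^2}{\log(1/t)} . \tag{17}
$$
We have $\|DF\|_2^2\le\tau_0$. Also, (3) gives $|DF|\le|J|+|\mathsf E_VJ|$, and conditional Jensen's inequality gives
$$
\int_A|\mathsf E_VJ|^2\,d\mu\le\int(\mathsf E_V1_A)\,|J|^2\,d\mu\le\omega_2(t).
$$
Thus $\|1_ADF\|_2^2\le\min\{\tau_0,4\omega_2(t)\}$. Adding (16) and (17) and using (15) completes the proof. $\blacksquare$

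## Appendix C. Proofs of Theorems 5 and 6

### Proof of Theorem 5

Fix $\tau>\tau_r$ and take $B$ from Proposition 3. By (7), $\|1_BJ\|_1\le(1+\mu(B)/\delta)\,\omega_1(\delta)$. Hence $(\mathbb E\|1_BJ\|_1^2)^{1/2}\le2\omega_1(\delta)$. Apply Proposition 4 to $(\widehat V,B)$ for each realization of the samples, take expectations using Minkowski's inequality, and let $\tau\downarrow\tau_r$. $\blacksquare$

### Proof of Theorem 6

We use $r/n=e^{1-\ell}$ throughout.

*Part (i).* Since $\mathcal E_0^2\le\tau_0$, we may assume that $\ell$ exceeds any fixed absolute constant. In Theorem 5, choose $\varepsilon=\ell^{-2}$ and $t=\ell^4\delta=c_0\ell^{14}e^{1-\ell}<1$. By (7), $\omega_1(\delta)/\sqrt t\le\sqrt{\tau_0}/\ell^2$. The first term is therefore at most $\tau_r+C\tau_0/\ell^2$. The second is at most $2\tau_0/(\ell-C\log\ell)$, which gives the claim.

*Part (ii).* Apply Theorem 5 with $\varepsilon/7$ in place of $\varepsilon$ and with $t=e^{-\ell}\ell^\kappa$. Since $\kappa\le1$, we have $\log(1/t)\ge\ell/2$. The exponent satisfies
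$$
\kappa(1-2/p)-1=-\kappa . \tag{18}
$$
Thus (7) gives
$$
\frac{\omega_1(\delta)^2}{t}+\frac{\omega_2(t)}{\log(1/t)}\le\|J\|_p^2\Big(\frac{\delta^{2-2/p}}{t}+\frac{2t^{1-2/p}}{\ell}\Big)\le C_\varepsilon\|J\|_p^2\Big(\frac rn\Big)^{1-2/p}\ell^{-\kappa}.
$$
The claim follows from $(x+y)^2\le(1+\varepsilon/7)x^2+(1+7/\varepsilon)y^2$ and $(1+\varepsilon/7)^3\le1+\varepsilon$.

*Part (iii).* Let $0\le w\le1$ with $\int w\,d\mu\le t<1$. For $g=w\log(1/t)$, convexity gives $e^g\le1+w/t$, so $\int e^g\,d\mu\le2$. Applying (4) to $f=|J|$ and using (2), we obtain
$$
\omega_2(t)\le2\Lambda^2/\log(1/t).
$$
Take $t=e^{-\ell/2}$ in Theorem 5. Its last term is at most $64\Lambda^2/\ell^2$, and $\omega_1(\delta)^2/t\le\Lambda^2\delta/t\le C_\varepsilon\Lambda^2/\ell^2$. This proves the bound on $\mathcal E_0$.

The last inequality in (2), applied to $G-\mathsf E_{\widehat V}G$, gives $\mathcal E_1(\widehat V)^2\le\Lambda\,\mathcal E_0(\widehat V)$. Taking expectations proves the bound on $\mathcal E_1$. $\blacksquare$

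## Appendix D. Proof of Theorem 7

Let $e_0,e_1,\dots$ be an orthonormal basis of $\mathscr H$ consisting of eigenvectors of $\mathcal C_{\rm pr}$. The coordinates $\xi_j=\xi_{e_j}$ are continuous on $\mathscr M$. Identify $\mathbb R^d$ with the span of $e_1,\dots,e_d$, and write $x=(\xi_1,\dots,\xi_d)$. Norms of functions on Euclidean spaces refer to the standard Gaussian measure.

### D.1 Hiding a subspace

Set $k=r-1\ge r/2$. Let $\phi\in C_c^\infty(\mathbb R)$, and let $\psi:\mathbb R^k\to\mathbb R$ be smooth and radial, with derivatives of polynomial growth. For $U\in\mathbb R^{d\times k}$ with orthonormal columns, define
$$
G_U=\phi(\xi_0)\,\psi(U^Tx).
$$
This map has $\tau_r=0$, and its Sobolev norms do not depend on $d$ or $U$.

For $Y\sim\mathcal N(0,I_k)$ independent of $\xi_0$, put
$$
q=\Pr\big(\phi(\xi_0)\nabla\psi(Y)\ne0\big).
$$
Let $v(j)$ be the mean conditional variance of $\psi(Y)$ given the first $j$ coordinates of $Y$, with $v(j)=0$ for $j\ge k$. The function $v$ is nonincreasing.

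**Lemma 8.** *Let $N$ be binomial with parameters $n$ and $q$. Every selection rule satisfies*
$$
\begin{aligned}
\sup_{d,U}\mathbb E\,\mathcal E_0(\check V)^2&\ge\|\phi\|_2^2\,\mathbb Ev(N),\\
\sup_{d,U}\mathbb E\,\mathcal E_1(\check V)^2&\ge\|\phi'\|_2^2\,\mathbb Ev(N),\\
\sup_{d,U}\mathbb E\,\mathcal T(\check V)&\ge\|\phi\|_2^2\,\|\nabla\psi\|_2^2\,(1-nq/k).
\end{aligned}
$$

**Proof.** Draw $U$ from the rotation-invariant distribution, independently of the samples. Write $x_i=x(m_i)$, $Y_i=U^Tx_i$, and $z_i=\phi(\xi_0(m_i))\nabla\psi(Y_i)$. The observed gradients are
$$
\phi'(\xi_0(m_i))\,\psi(Y_i)\,e_0+Uz_i .
$$
The number $N$ of nonzero $z_i$ has the stated binomial law. Define
$$
Z=\operatorname{span}\{z_i\}\subset\mathbb R^k,\qquad \mathcal W=U(Z^\perp),\qquad S=\operatorname{span}\{x_i,Uz_i:i\le n\}.
$$

*Part I: The rule misses $\mathcal W$.* We show that $\vartheta=\|P_{\check V}P_{\mathcal W}\|_{\rm op}$ tends to zero in probability as $d\to\infty$.

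Let $\sigma_d$ be the least singular value of $(I-UU^T)[x_1,\dots,x_n]$. By the law of large numbers, $\sigma_d^2/d\to1$ in probability. A unit vector in $S$ has the form $w=\sum_ia_ix_i+Uz$ with $z\in Z$. It satisfies $\sigma_d|a|\le1$ and $|P_{\mathcal W}w|\le|a|(\sum_i|Y_i|^2)^{1/2}$. The law of $(Y_i)$ does not depend on $d$, so $\|P_SP_{\mathcal W}\|_{\rm op}\to0$ in probability.

Now replace $(x_1,\dots,x_n,U)$ by $(Ox_1,\dots,Ox_n,OU)$, where $O$ is an independent Haar orthogonal matrix, and leave all other coordinates unchanged. This preserves the joint law and the values of $Y_i$ and $z_i$. It replaces $\mathcal W$ by $O\mathcal W$.

Condition on the unrotated variables and the seed. The data, and hence $\check V$, depend on $O$ only through its restriction to $S$. Given this restriction, $O$ maps each unit vector of $\mathbb R^d\cap S^\perp$ to a uniform unit vector of $\mathbb R^d\cap(OS)^\perp$. The latter space has dimension at least $d-2n$. Therefore
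$$
\mathbb E\,|P_{\check V}OQ_SP_{\mathcal W}|^2\le\frac{kr}{d-2n}.
$$
The claim follows from $\|P_{\check V}P_{O\mathcal W}\|_{\rm op}\le\|P_SP_{\mathcal W}\|_{\rm op}+|P_{\check V}OQ_SP_{\mathcal W}|$.

*Part II: The resulting error.* Return to the original variables, and write $G=G_U$. Set
$$
G'=(I-\mathsf E_{\mathcal W^\perp})G,\qquad T'=(I-\mathsf E_{\mathcal W^\perp})\mathsf E_{\check V}G .
$$
By (3) and (2), $\|T'\|_2\le\vartheta\|J\|_2$ and $\|DT'\|_2^2\le\vartheta\|J\|_2\|\mathcal LG\|_2$. Since $\psi$ is radial and $\dim Z\le N$,
$$
\|G'\|_2^2\ge\|\phi\|_2^2\,v(N),\qquad\|DG'\|_2^2\ge\|\phi'\|_2^2\,v(N),\qquad\|JP_{\mathcal W}\|_2^2\ge\|\phi\|_2^2\|\nabla\psi\|_2^2\Big(1-\frac Nk\Big).
$$
The contraction properties of $I-\mathsf E_{\mathcal W^\perp}$ and the triangle inequality give
$$
\mathcal E_0(\check V)\ge\|G'-T'\|_2,\qquad\mathcal E_1(\check V)\ge\|D(G'-T')\|_2,\qquad\mathcal T(\check V)^{1/2}\ge\|JP_{\mathcal W}\|_2-\vartheta\|J\|_2 .
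$$
All these quantities are bounded uniformly in $d$. Take expectations of the squares and let $d\to\infty$. The supremum over $U$ is at least the average, which proves the lemma. $\blacksquare$

### D.2 The sampling terms

Fix $g\in C_c^\infty((0,1))$ with $\int_0^1g(a)^2\,da=1$.

*Parts (i) and (iii).* Let $s=\sqrt{2\ell}$, and take
$$
\phi(a)=(2\pi)^{1/4}e^{a^2/4}g(a-s),\qquad \psi(y)=\frac{|y|^2-k}{\sqrt{2k}} .
$$
Then $\|\phi\|_2=\|\psi\|_2=1$, $\mathcal L\psi=2\psi$, and $v(j)=(1-j/k)_+$. The Gaussian tail bound gives $q\le e^{-\ell}/\sqrt{4\pi\ell}$. Since $ne^{-\ell}=r/e\le2k/e$,
$$
\mathbb Ev(N)\ge1-\frac{nq}k\ge1-\frac1{4\sqrt\ell}.
$$
With $g$ and its derivatives evaluated at $a-s$, we have
$$
\phi'=(2\pi)^{1/4}e^{a^2/4}\Big(g'+\frac a2g\Big),\qquad \mathcal L\phi=(2\pi)^{1/4}e^{a^2/4}\Big(-g''+\Big(\frac{a^2}4-\frac12\Big)g\Big).
$$
Hence $\|\phi'\|_2\le s/2+C$ and $\|\mathcal L\phi\|_2\le C\ell$. It follows that
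$$
\operatorname{Tr}H=\|\phi'\|_2^2+2\le\ell/2+C\sqrt\ell,\qquad \|\mathcal LG_U\|_2\le C\ell .
$$
Rescaling $\phi$ so that $\operatorname{Tr}H=1$ and applying Lemma 8 proves (i).

For the unscaled $\phi$, (5) gives $\|\phi'\|_2^2\ge\ell/2$. Rescaling instead so that $\|\mathcal LG_U\|_2=1$ therefore gives the term $c/\ell$ in (iii).

*Parts (ii) and (iv).* Let $\alpha(s)=\Pr(s<\xi_0<s+1/s)$. By continuity, there is $s\ge1$ with
$$
\alpha:=\alpha(s)=\alpha(1)\,e^{-\ell}\ell^\kappa .
$$
Since $\alpha\le e^{-s^2/2}$, we have $s^2\le C\ell$. Put $\beta=c_1\ell^{-\kappa}$, where the absolute constant $c_1\in(0,1]$ is chosen below. Fix a smooth nondecreasing function $\zeta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take
$$
\phi(a)=g\big(s(a-s)\big),\qquad\psi(y)=\zeta\big((|y|-\sqrt k)/\beta\big).
$$

The Gaussian density varies by a factor of at most $e^{3/2}$ on $[s,s+1/s]$, so $\|\phi\|_2^2\ge c\alpha$. The density of $|Y|$ lies between two positive absolute constants on $[\sqrt k,\sqrt k+1]$. Indeed, Stirling's formula gives this at $\sqrt k$, and the logarithmic derivative of the density lies in $[-2,0]$ on that interval. Consequently,
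$$
q\le C\alpha\beta,\qquad\|\nabla\psi\|_2^2\ge c/\beta,\qquad\|J\|_p\le C\alpha^{1/p}\big(s+\beta^{-(1-1/p)}\big).
$$
Since $nq\le Cc_1r$, we can fix $c_1$ so that $nq\le k/4$. Since $\kappa(1-1/p)=1/2$, we then have $\|J\|_p^2\le C\ell\,\alpha^{2/p}$.

We next bound $v(j)$ for $j=\lfloor k/2\rfloor$. Let $X_0,X_1,X_2$ be independent chi-squared variables with $j$, $k-j$, and $k-j$ degrees of freedom. We have $\psi(y)=0$ for $|y|^2\le k$ and $\psi(y)=1$ for $|y|^2\ge k+3\sqrt k$. Therefore
$$
2v(j)\ge\Pr\big(X_0+X_1\le k,\ X_0+X_2\ge k+3\sqrt k\big).
$$
This probability is positive for each $k\ge1$, and it has a positive limit by the central limit theorem. Hence $v(j)\ge c$. Markov's inequality gives $\Pr(N\le k/2)\ge1/2$, so $\mathbb Ev(N)\ge c$.

Rescale $\phi$ so that $\|J\|_p=1$. Lemma 8 and (18) give
$$
\sup\mathbb E\,\mathcal E_0(\check V)^2\ge\frac{c\,\alpha^{1-2/p}}{\ell}\ge c\Big(\frac rn\Big)^{1-2/p}\ell^{-\kappa},\qquad
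\sup\mathbb E\,\mathcal T(\check V)\ge\frac{c\,\alpha^{1-2/p}}{\beta\ell}\ge c\Big(\frac rn\Big)^{1-2/p}.
$$
This proves (iv) and the sampling term in (ii).

### D.3 The truncation terms

Let $\tau>0$. The following estimates hold for every $r$-dimensional subspace $V$.

*Part (ii).* Take $G=\sqrt\tau\,|x|$. Then $|J|=\sqrt\tau\le1$ almost everywhere, $H=(\tau/d)P_{\mathbb R^d}$, and $\tau_r\le\tau$. By (3), the variance of $\mathsf E_VG$ is at most $\|JP_V\|_2^2\le\tau r/d$. Hence
$$
\mathcal E_0(V)^2\ge\tau\big(\operatorname{Var}|x|-r/d\big),
$$
and the right side tends to $\tau/2$ as $d\to\infty$.

*Part (iii).* Choose the integer $j\ge0$ with $j+2=\lceil2/\sqrt\tau\rceil$, and let $h_j$ be the normalized Hermite polynomial of degree $j$. Take
$$
G=\frac{h_j(\xi_0)}{j+2}\cdot\frac{|x|^2-d}{\sqrt{2d}} .
$$
Then $\mathcal LG=(j+2)G$ and $\|\mathcal LG\|_2=1$. Retaining the direction $e_0$ shows that $\tau_r\le2/(j+2)^2\le\tau$.

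The polynomial $T=\mathsf E_VG$ satisfies $\mathcal LT=(j+2)T$. Its Hessian has rank at most $r$, so $|\Delta_xT|\le\sqrt r\,|D^2T|$. Two integrations by parts give
$$
\|T\|_2^2=\int GT\,d\mu=\frac{1}{(j+2)\sqrt{2d}}\int h_j(\xi_0)\,\Delta_xT\,d\mu\le\sqrt{r/d}.
$$
Therefore
$$
\mathcal E_1(V)^2=(j+2)\big(\|G\|_2^2-\|T\|_2^2\big)\ge\frac1{j+2}-(j+2)\sqrt{r/d}.
$$
As $d\to\infty$, the right side tends to $1/(j+2)\ge\sqrt\tau/3$.

In (ii) and (iii), the supremum dominates both the sampling and the truncation lower bound, and hence half their sum. This completes the proof of Theorem 7. $\blacksquare$
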